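# The Price of History Independence in Fully Dynamic $k$-Center Clustering with Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fully dynamic metric $k$-center, with centers chosen among the current points, for *history-independent* algorithms: those whose output distribution depends only on the current point set. The nested-MIS algorithm of Bhattacharya et al. [ICML'25] is of this kind and maintains an $8$-approximation with $O(1)$ expected recourse. We show that this ratio cannot be brought close to the static ratio of $2$. Every history-independent algorithm that beats ratio $\sqrt6\approx2.449$ with probability at least $3/4$ has expected amortized recourse $k^{\Omega(1)}$, *whatever its running time*. Our hard metric space has aspect ratio $3$ and $2^{O(k^{3/10})}$ points. On the same space, an algorithm that uses its history achieves ratio $2+\epsilon$ with constant amortized recourse. We also give a history-independent algorithm with polynomial update time and $O_\epsilon(1)$ expected recourse against oblivious adversaries. Its ratio is always at most $6+\epsilon$, and at each time it is at most $4+\epsilon$ with probability at least $1-\epsilon$.

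## 1 Introduction

The *metric $k$-center* problem asks for a set $S\subseteq V$ of at most $k$ centers in a metric space $(V,d)$ that minimizes $\mathrm{cl}(S,V):=\max_{x\in V}d(x,S)$. Its static complexity is settled: ratio $2$ is achievable in polynomial time [Gon85, HS86], and any smaller ratio is NP-hard [HN79].

**The dynamic setting:** When points are inserted into and deleted from $V$, we also care about the *recourse*, which is the number of points that enter or leave $S$ per update. Following [CHK16], an algorithm is *history independent* if the distribution of $S$ is determined by the current set $V$. The output of such an algorithm reveals nothing about deleted points, and it cannot be biased by reordering the updates. A history-independent algorithm with low recourse is also a static algorithm with low *sensitivity* [VY23, YZ21]: runs on similar datasets can be coupled to return similar centers.

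**The state of the art:** Bateni et al. [BEF+23] maintain a $(2+\epsilon)$-approximation in $\tilde O(k/\epsilon)$ update time, without a nontrivial recourse bound. Constant ratio with constant recourse was obtained in [ŁHG+24, FS25]. Bhattacharya, Costa, Farokhnejad, Lattanzi and Parotsidis [BCF+25] achieved both together with $\tilde O(k)$ update time. Grilnberger and Skarlatos [GS26] then made these guarantees worst-case and robust to adaptive adversaries.

The core of [BCF+25] is an $8$-approximation with $O(1)$ expected recourse, built from random greedy maximal independent sets (MISs). Although this is not discussed there, that algorithm is history independent. We know of no better ratio for a history-independent algorithm with constant recourse. We also know of no result that excludes ratio $2$. Improving the ratio is left open in [BCF+25], and a random greedy MIS at any *single* distance scale loses only a factor of $2$. This suggests the following question.

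> **Q: Can a history-independent algorithm for dynamic $k$-center achieve ratio $2+\epsilon$ with constant recourse?**

**Our contribution:** We show that the answer is no, even with unlimited computation, and that the ratio $8$ can nevertheless be roughly halved.

**Theorem 1.1 (informal).** *Consider history-independent algorithms that choose centers from $V$, have $O(1)$ expected amortized recourse, and meet their approximation ratio with probability at least $3/4$ at each time. The infimum of the ratios they achieve lies between $\sqrt6$ and $4$.*

**Related work:** History independence originates in data structures [Mic97, NT01]. Polynomial sensitivity lower bounds for approximation algorithms were introduced by Fleming and Yoshida [FY24] and developed in [FHY26, YZ26]. In particular, [FHY26] treats dominating set, but the usual reduction from dominating set to $k$-center only applies below ratio $2$. Other lower bounds for $k$-center concern total recourse under insertions [LV17], recourse relative to an offline optimum [BLY25], algorithms with few distance queries [BEF+23], and solutions that are nested across values of $k$ [Koz26].

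### 1.1 Technical Overview

**The algorithm of [BCF+25]:** This algorithm thins $V$ by taking MISs of threshold graphs at doubling scales, each inside the previous one. It outputs $k$ points lying between two consecutive sets of this chain. Nesting makes a change of scale cheap, but the covering radii add up. We show that some loss is unavoidable, already with two scales.

**The lower bound:** We build an instance $V_x$ of optimal cost $1$ for every $x\in\{0,1\}^D$. Most of its points are *clients*. These are arranged in *rows*, and each has a *home* in $\{0,1\}^D$. The proof has three steps.

1. A short sequence of updates reduces the number of usable centers while keeping the optimum at most $\sqrt6/2$. A solution that has a client center in almost every row must then contain perfect matchings of many long paths, and these are cheap for the adversary to flip. So a low-recourse algorithm must leave many rows without a client center, already on $V_x$.
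2. Every such solution of cost below $\sqrt6$ has many centers whose homes are correlated with $x$. The difficulty is to cover exponentially many clients by few unit balls without giving the algorithm shortcuts through those balls.
3. An algorithm with memory can keep these centers for $\Omega(D)$ bit flips of $x$. By isoperimetry, a history-independent algorithm must replace many of them after a single random flip.

**Theorem 1.2.** *For every sufficiently large $k$, there is a metric space $\mathcal X$ with aspect ratio $3$ and $n=2^{O(k^{3/10})}$ points with the following property. Suppose that a history-independent algorithm, on every $V\subseteq\mathcal X$ with $|V|>k$, outputs at most $k$ centers $S\subseteq V$ that satisfy $\mathrm{cl}(S,V)<\sqrt6\cdot\mathrm{OPT}_k(V)$ with probability at least $3/4$. Then its expected amortized recourse against oblivious adversaries is $\Omega(k^{1/50})$.*

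**Improving the ratio:** We nest the MISs only at widely spaced scales. In between, we work from large scales to small ones. We evict centers only when they can be exchanged for several times as many, so that the change in size pays for the change in the solution. A minimum cut with a random parameter makes this exchange stable.

**Theorem 1.3.** *For every $\epsilon\in(0,1/2]$, there is a history-independent algorithm for dynamic $k$-center with $2^{O(1/\epsilon^3)}$ expected worst-case recourse against oblivious adversaries and $\mathrm{poly}(|V|,\log\Delta,1/\epsilon)$ update time, where $\Delta$ is the aspect ratio. Its solution is always a $(6+\epsilon)$-approximation. At each time, it is a $(4+\epsilon)$-approximation with probability at least $1-\epsilon$.*

**Remark 1.4.** Theorem 1.2 needs history independence. On the same space, the local search in Appendix A has ratio $2+\epsilon$ and amortized recourse $O(1/\epsilon)$. In terms of $n$, our lower bound is $\Omega(\log^{1/15}n)$, so it does not exclude $\mathrm{polylog}(n)$ recourse.

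### 1.2 Preliminaries and Notations

The set $V$ starts empty and is always a subset of a finite metric space $(\mathcal X,d)$. Distances between distinct points lie in $[d_{\min},d_{\max}]$ with $d_{\min}>0$, and $\Delta:=d_{\max}/d_{\min}$. A *solution* is a set $S\subseteq V$ with $|S|\le k$. Its *cost* is $\mathrm{cl}(S,V)$, and $\mathrm{OPT}_k(V)$ is the minimum cost. We write $\oplus$ for symmetric difference. A set is *$r$-separated* if all its pairwise distances exceed $r$.

An algorithm has *expected worst-case recourse* $s$ if each update of every fixed sequence changes $S$ by at most $s$ points in expectation. It has *expected amortized recourse* $s$ if every fixed sequence of $T$ updates causes at most $sT+C$ changes in expectation, where $C$ does not depend on the sequence. For a history-independent algorithm, $\mu_V$ denotes the distribution of its solution on $V$.

**Lemma 1.5.** *If a history-independent algorithm has expected amortized recourse $s$, then for all $V,V'$ there is a coupling of $S\sim\mu_V$ and $S'\sim\mu_{V'}$ with $\mathbb E|S\oplus S'|\le s\,|V\oplus V'|$.*

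*Proof.* Move back and forth between $V$ and $V'$, using $|V\oplus V'|$ updates per trip. The solutions at the two ends of a trip form a coupling of $\mu_V$ and $\mu_{V'}$. So the expected recourse of each trip is at least the minimum of $\mathbb E|S\oplus S'|$ over all couplings. Now let the number of trips tend to infinity. ∎

## 2 Our Lower Bound (Theorem 1.2)

Let $\ell$ be the largest power of two with $2\ell^{50}\le k$. We assume throughout that $\ell$ is sufficiently large, and use the following parameters.

| Parameter | Meaning |
|---|---|
| $D=\ell^{15}$ | dimension of the cube |
| $q=\ell^{50}$ | number of main rows |
| $M=\ell^3$ | main rows per block |
| $B=q/M=\ell^{47}$ | number of blocks |
| $L=B/16$ | number of labels |
| $N=\ell^{16}$ | number of colors |
| $b=10\ell^{14}$ | size bound for the vertex covers below |

Two strings in $\{0,1\}^D$ are *near* if their Hamming distance is at most $D/5$, and *far* otherwise.

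### 2.1 Two Set Systems

Each main row $i\in[q]$ will depend on a set of coordinates $W_i\subseteq[D]$. For strings $x,y$, let $A(x,y)$ be the graph on $[q]$ in which distinct $i,i'$ are adjacent if $x$ and $y$ agree on $W_i\cap W_{i'}$.

**Lemma 2.1.** *There are sets $W_1,\dots,W_q$ with $\sum_i|W_i|\le 2qD/\ell^7$ such that, whenever $x$ and $y$ are far, $A(x,y)$ has a vertex cover $K(x,y)$ of size at most $b$.*

*Proof.* Put each coordinate in each $W_i$ independently with probability $\ell^{-7}$. By Markov's inequality, the size bound holds with probability at least $1/2$.

Fix $F\subseteq[D]$ with $|F|>D/5$, and fix $b/2=5\ell^{14}$ disjoint pairs in $[q]$. The probability that $W_i\cap W_{i'}\cap F=\emptyset$ for all these pairs is $(1-\ell^{-14})^{5\ell^{14}|F|}\le e^{-D}$. There are at most $2^Dq^b$ choices of $F$ and the pairs, and $2^Dq^be^{-D}=o(1)$ because $b\ln q=o(D)$.

Take $F$ to be the set of coordinates where $x$ and $y$ differ. With probability $1-o(1)$, no graph $A(x,y)$ with $x,y$ far has a matching of size $b/2$. The endpoints of a maximal matching then form the required cover. ∎

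The second system is the cover-free family of Kautz and Singleton [KS64].

**Lemma 2.2.** *There is a family $\mathcal R$ of at most $\ell^{30}$ subsets of $[q]$ such that, for every $i\in[q]$ and $K\subseteq[q]$ with $|K|\le b$, some $R\in\mathcal R$ has $i\in R$ and $R\cap K\subseteq\{i\}$.*

*Proof.* Give each $i$ a distinct polynomial $P_i$ of degree at most $3$ over the field with $\ell^{15}$ elements. Take the sets $\{i:P_i(u)=v\}$ for all field elements $u,v$. Since $3b<\ell^{15}$, there is a $u$ at which $P_i$ differs from every $P_{i'}$ with $i'\in K\setminus\{i\}$. Choose this $u$ and $v=P_i(u)$. ∎

### 2.2 The Metric Space

Split the $q$ main rows into $B$ *blocks* of $M$ rows. Each block also has $2\ell$ *spare* rows, numbered by $\mathbb Z_{2\ell}$, and $M$ *columns*, one for each of its main rows. For a spare row $i$, set $W_i=\emptyset$.

We define a graph whose edges have length $1$, except for *long* edges of length $\tau:=\sqrt6/2$. Below, $y,z$ range over $\{0,1\}^D$, $a$ over $[L]$, and $c$ over $[N]$.

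- **Clients.** For each main row $i$ there are clients $p(i,y,a,c)$, with *home* $y$, *label* $a$ and *color* $c$.
- **Hubs and grid points.** Each row $i$ has one *version* for each $\beta\in\{0,1\}^{W_i}$. It consists of a vertex $\mathrm{hub}(i,\beta)$ and a grid point $g(i,\beta,j)$ for each column $j$ of the block. The hub is adjacent to these grid points, and to the clients of row $i$ whose home $y$ has $y|_{W_i}\ne\beta$.
- **Column edges.** Each *diagonal* point $g(j,\beta,j)$ has a long edge to every $g(i,\beta',j)$ with $i\ne j$.
- **Connectors.** In each block, connector $e\in\mathbb Z_{2\ell}$ is adjacent to the hubs of spare rows $e$ and $e+1$.
- **Anchors.** The anchor $\mathrm{an}(z,a)$ has home $z$ and label $a$. It is adjacent to all clients and all other anchors that have label $a$ and a home near $z$.
- **Sweepers.** For $R\in\mathcal R$, the sweeper $\mathrm{sw}(z,R,c)$ is adjacent to $p(i,y,a,c)$ exactly when
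$$y\text{ is far from }z,\qquad y|_{W_i}=z|_{W_i},\qquad i\in R,\qquad R\cap K(y,z)\subseteq\{i\}.\tag{1}$$
- **Guards.** The guard $u(z)$ is adjacent to all connectors and to all anchors with home far from $z$. The guard $v(z)$ has a long edge to every client with home far from $z$.

The *core* $C_x$ consists of the anchors $\mathrm{an}(x,\cdot)$, the sweepers $\mathrm{sw}(x,\cdot,\cdot)$ and the guards $u(x),v(x)$. Its size is $\kappa:=L+|\mathcal R|N+2\le B/8$. Let
$$k_0:=\kappa+q+2\ell B\le q+3\ell B\le 2q\le k,$$
and add $k-k_0+\ell B$ *isolated* vertices.

The space $\mathcal X$ is the vertex set, and $d$ is the minimum of $3$ and the shortest-path distance in the whole graph. It has aspect ratio $3$ and $2^D\mathrm{poly}(\ell)=2^{O(k^{3/10})}$ points. Two points at distance less than $3$ are joined by a path of at most two edges. If their distance is less than $2\tau$, at most one of these edges is long.

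**The instances:** For $x\in\{0,1\}^D$, the set $V_x$ contains:

- all clients, anchors and connectors;
- the version $x|_{W_i}$ of every row $i$;
- the sweepers and guards of $C_x$;
- a fixed set of $k-k_0$ isolated points.

For $\sigma\in\{0,1\}$, we obtain $V_x^\sigma$ from $V_x$ by inserting the other $\ell B$ isolated points and deleting connector $\sigma$ from every block. Each instance has more than $k$ points. A solution of cost less than $3$ must contain all isolated points of its instance.

### 2.3 Analysis of the Instances

**Optimal cost:** We first bound the optimum at the two scales.

**Lemma 2.3.** *We have $\mathrm{OPT}_k(V_x)\le1$ and $\mathrm{OPT}_k(V_x^\sigma)\le\tau$.*

*Proof.* In both cases we open the isolated points and $C_x$. These cover, within distance $1$, all anchors, all connectors, and all clients with home near $x$.

In $V_x$, we also open the $q+2\ell B$ hubs, for a total of $k$ centers. They cover the grid points and every client $p(i,y,a,c)$ with $y|_{W_i}\ne x|_{W_i}$. Any remaining client has $y$ far from $x$ and $y|_{W_i}=x|_{W_i}$. By Lemma 2.2, applied to $i$ and $K(y,x)$, it is adjacent to a sweeper in $C_x$.

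In $V_x^\sigma$, we instead open the $q$ diagonal points and the $\ell B$ connectors of parity $1-\sigma$. The total is again $k$. The diagonal points cover the grid points and main hubs within distance $\tau$. The connectors cover the spare hubs, and $v(x)$ covers the remaining clients within distance $\tau$. ∎

So a solution with ratio less than $\sqrt6$ has cost less than $\sqrt6=2\tau$ on $V_x$, and cost less than $\sqrt6\,\tau=3$ on $V_x^\sigma$.

**Rows without client centers:** Call a point *auxiliary* if it is neither a client nor one of the added isolated points.

**Lemma 2.4.** *Let $S$ be a solution for $V_x^\sigma$ of cost less than $3$ with at most $\ell^2B/20$ auxiliary points. Then in at least $3B/4$ blocks, the connectors in $S$ are exactly those of parity $1-\sigma$.*

*Proof.* A center *serves* a row if it is a client, hub or grid point of that row, or a connector adjacent to its hub. The centers of a block are those that serve one of its rows. Call a block *converted* if one of its rows is not served.

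Suppose row $i$ is not served, and consider its grid point in a column $j\ne i$. The neighbors of this point are its hub and the diagonal points of column $j$. So a center within two edges of it is either a grid point of column $j$ or the hub of row $j$. These centers are distinct for distinct $j$. A converted block therefore has at least $M-1$ auxiliary centers, and the number $\gamma$ of converted blocks is at most $\ell^2B/(20(M-1))$.

An unconverted block needs $M$ centers for its main rows and at least $\ell$ more for its spare rows. Call it *tight* if it has exactly $M+\ell$ centers. In that case its spare rows are served by $\ell$ connectors that form a perfect matching of the cycle $\mathbb Z_{2\ell}$. Since connector $\sigma$ is absent, these are the connectors of parity $1-\sigma$.

Let $\gamma'$ count the blocks that are neither converted nor tight. The solution has at most $k_0-\ell B=\kappa+B(M+\ell)$ centers besides the isolated points, so
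$$B(M+\ell)-(\ell+1)\gamma+\gamma'\le\kappa+B(M+\ell).$$
Hence $\gamma+\gamma'\le\kappa+(\ell+2)\gamma\le B/8+B/8$. ∎

From now on, fix an algorithm as in Theorem 1.2, with expected amortized recourse $s$. Let $\Lambda:=\ell^2B/100=q/(100\ell)$. A main row is *client-free* in $S$ if $S$ contains none of its clients.

**Lemma 2.5.** *Suppose $s\le\ell/10^4$. For every $x$, with probability at least $1/5$, the solution $S\sim\mu_{V_x}$ has cost less than $2\tau$ and at least $\Lambda$ client-free rows.*

*Proof.* We have $|V_x\oplus V_x^0|\le2\ell B$ and $|V_x^0\oplus V_x^1|=2B$. Apply Lemma 1.5 to both pairs, and glue the couplings along their common marginal. This gives solutions $S,S^0,S^1$ for $V_x,V_x^0,V_x^1$ with
$$\mathbb E|S\oplus S^0|\le2s\ell B,\qquad\mathbb E|S^0\oplus S^1|\le2sB.$$
By Markov's inequality and a union bound, with probability at least $1/4-202s/\ell\ge1/5$, all three solutions have ratio less than $\sqrt6$ and
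$$|S\oplus S^0|<\Lambda,\qquad|S^0\oplus S^1|<\ell B.$$

Suppose this happens and $S$ has fewer than $\Lambda$ client-free rows. Then $S$ contains more than $q-\Lambda$ clients, and hence at most $k_0-q+\Lambda\le3\ell B+\Lambda$ auxiliary points. So $S^0$ and $S^1$ each have at most $4\ell B+2\Lambda\le\ell^2B/20$ auxiliary points.

By Lemma 2.4, in at least $B/2$ blocks, $S^0$ has exactly the odd connectors and $S^1$ has exactly the even ones. Thus $|S^0\oplus S^1|\ge2\ell\cdot B/2=\ell B$, a contradiction. ∎

**Centers correlated with $x$:** We now show what it takes to cover client-free rows.

**Lemma 2.6.** *Let $S$ be a solution for $V_x$ of cost less than $2\tau$ with at least $\Lambda$ client-free rows. Then $S$ contains at least $L$ clients or anchors whose homes are within Hamming distance $2D/5$ of $x$.*

*Proof.* Say that a client $w$ *reaches* the pair $(i,c)$ if $w$ is not in row $i$ and some sweeper is adjacent to both $w$ and a client $p(i,x,\cdot,c)$.

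**Claim 2.7.** *Every client reaches at most $b$ pairs.*

*Proof.* Let $w$ have row $i'$, home $y$ and color $c$. It can only reach pairs of color $c$. Let $E$ be the set of neighbors of $i'$ in $A(x,y)$, which depends only on $x$ and $w$. Suppose $w$ reaches $(i,c)$ through $\mathrm{sw}(z,R,c)$. We apply (1) to both clients.

Since $y$ and $z$ agree on $W_{i'}$, the set $E$ is also the set of neighbors of $i'$ in $A(x,z)$. Since $x$ and $z$ agree on $W_i$, we get $i\in E$. Finally, $i'\in R\setminus\{i\}$ and $R\cap K(x,z)\subseteq\{i\}$, so $i'$ is outside the vertex cover $K(x,z)$. This forces $E\subseteq K(x,z)$.

So every row that $w$ reaches lies in $E$, and if there is such a row then $|E|\le b$. ∎

The solution contains at most $k_0\le2q$ clients, and
$$2qb=20q\ell^{14}<q\ell^{15}/100=\Lambda N.$$
Hence there are a client-free row $i$ and a color $c$ such that no client of $S$ reaches $(i,c)$.

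Fix a label $a$. The client $p=p(i,x,a,c)$ is not a center. It is therefore joined to a center by a path of one or two edges, at most one of them long. Consider the vertex that follows $p$ on this path.

- It is not a hub. Such a hub has a version $\beta\ne x|_{W_i}$, so neither it nor its grid points are in $V_x$. Its other neighbors are clients of the client-free row $i$.
- It is not a sweeper. Such a sweeper has $z$ far from $x$, so it is not in $V_x$. A center adjacent to it would reach $(i,c)$.
- It is not a guard $v(z)$. Again $z$ is far from $x$, so the guard is not in $V_x$. All of its edges are long.

So this vertex is an anchor with label $a$ and home $z$ near $x$. It is not adjacent to either guard in $V_x$. The center is thus this anchor, or a client or anchor with label $a$ and home near $z$. In both cases its home is within $2D/5$ of $x$. Different labels give different centers. ∎

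### 2.4 Proof of Theorem 1.2

We use the edge-isoperimetric inequality for the cube [Har64]: at least $|U|\log_2(2^D/|U|)$ edges leave any nonempty $U\subseteq\{0,1\}^D$. Below, $x$ is uniformly random, and $x'$ is obtained from $x$ by flipping a uniformly random coordinate.

**Lemma 2.8.** *For every Hamming ball $H$ of radius $2D/5$ and every $f:\{0,1\}^D\to[0,1]$,*
$$\mathbb E[f(x)\mathbf 1_H(x)]\le100\,\mathbb E|f(x)-f(x')|+e^{-D/100}\,\mathbb E[f(x)].$$

*Proof.* First let $f$ be the indicator of a set of measure $\nu>0$. If $\nu\le e^{-D/100}$, the isoperimetric inequality gives $\mathbb E|f(x)-f(x')|\ge\nu\log_2(1/\nu)/D\ge\nu/100$, which suffices. Otherwise, Hoeffding's inequality bounds the left side by $\Pr[x\in H]\le e^{-D/50}\le e^{-D/100}\nu$.

For general $f$, apply this to the sets $\{f>\theta\}$ and integrate over $\theta\in[0,1]$. ∎

If $s>\ell/10^4$, we are done, so assume otherwise. For each client or anchor $w$, let $f_w(x):=\Pr_{S\sim\mu_{V_x}}[w\in S]$, and let $H_w$ be the ball of radius $2D/5$ around its home. Lemmas 2.5 and 2.6 show that, for every $x$,
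$$\sum_wf_w(x)\mathbf 1_{H_w}(x)\ge L/5.$$
We also have $\sum_wf_w(x)\le k$, and Lemma 1.5 gives $\sum_w|f_w(x)-f_w(x')|\le s\,|V_x\oplus V_{x'}|$.

Flipping a coordinate replaces the sweepers, the guards, and the version of every row $i$ for which $W_i$ contains that coordinate. By Lemma 2.1,
$$\mathbb E|V_x\oplus V_{x'}|\le2(|\mathcal R|N+2)+2(M+1)\cdot\frac{2q}{\ell^7}\le7\ell^{46}.$$
Summing Lemma 2.8 over $w$ now yields
$$\frac{\ell^{47}}{80}=\frac L5\le700\,s\,\ell^{46}+k\,e^{-D/100}.$$
Since $k=O(\ell^{50})$, the last term is $o(1)$. We conclude that $s=\Omega(\ell)=\Omega(k^{1/50})$. ∎

## 3 Improving the Approximation Ratio (Theorem 1.3)

Our algorithm draws its randomness once and outputs a function of $V$ and that randomness, so it is history independent. We prove the guarantees with $O(\epsilon)$ in place of $\epsilon$, and rescaling gives the theorem. The notation of this section is independent of Section 2.

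### 3.1 Two Stable Subroutines

Let $r_j:=(1+\epsilon)^j$ for each *level* $j\in\mathbb Z$. Each level has its own independent, uniformly random order of the points. The set $\mathrm{MIS}_j(U)$ is obtained by scanning $U$ in this order and keeping each point that is farther than $r_j$ from all points kept so far. It is $r_j$-separated, and every point of $U$ is within $r_j$ of it.

**Lemma 3.1 (Theorem 1 of [CHK16]).** *Inserting or deleting one vertex changes the random greedy MIS of a graph by at most one vertex in expectation. Hence $\mathbb E|\mathrm{MIS}_j(U)\oplus\mathrm{MIS}_j(U')|\le|U\oplus U'|$ for fixed $U,U'$.*

The second subroutine, `Exchange`, takes a bipartite graph with sides $J$ and $F$, and a parameter $\lambda\in[4,5]$. Write $\Gamma(X)$ for the neighborhood of $X$. The function
$$g(X):=|X|-\lambda|\Gamma(X)|,\qquad X\subseteq J,$$
is supermodular, so its maximizers are closed under union. `Exchange` returns the largest maximizer $X$, together with $Y:=\Gamma(X)$. This is a minimum cut computation.

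The first property below is the expansion property familiar from kernelization [Tho10]. The proof of Lemma 3.3 starts with the standard monotonicity argument for parametric cuts [Top78, GGT89].

**Lemma 3.2.** *(a) Every $Y_0\subseteq Y$ has at least $4|Y_0|$ neighbors in $X$. (b) Every vertex of $J\setminus X$ has a neighbor in $F\setminus Y$.*

*Proof.* If (a) fails, removing the neighbors of $Y_0$ from $X$ increases $g$. If (b) fails, adding that vertex to $X$ increases $g$. ∎

**Lemma 3.3.** *Let $\lambda$ be uniform in $[4,5]$. Inserting or deleting one vertex on either side changes $X$ and $Y$ by $O(1)$ vertices in expectation.*

*Proof.* By symmetry, it suffices to treat an insertion into $J$ and a deletion from $F$. Use primes for the new graph. In both cases $g'-g$ is nondecreasing on subsets of $J$, so
$$g'(X\cup X')-g'(X')\ge g'(X)-g'(X\cap X')\ge g(X)-g(X\cap X')\ge0.$$
Thus $X\subseteq X'$, which implies $|Y\setminus Y'|\le1$.

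Let $\phi(\lambda):=\max g$ and $\psi(\lambda):=\max g'$. Then $0\le\psi-\phi\le5$ on $[4,5]$. The function $\phi$ is piecewise linear with slope $-|Y|$, so $\mathbb E|Y|=\phi(4)-\phi(5)$. Likewise $\mathbb E|Y'|=\psi(4)-\psi(5)$. Therefore
$$\mathbb E|Y\oplus Y'|\le\mathbb E[|Y'|-|Y|]+2\le7.$$
Finally, $|X\oplus X'|=\psi(\lambda)-\phi(\lambda)+\lambda(|Y'|-|Y|)\le5+5|Y\oplus Y'|$. ∎

### 3.2 Our Algorithm

Let $h:=\lceil\epsilon^{-3}\rceil$. Choose a uniformly random residue class modulo $h$, and call its levels *checkpoints*. For each level $j$, choose an independent $\lambda_j$ uniformly from $[4,5]$.

**Checkpoints:** Let $t_0$ be the largest checkpoint with $r_{t_0}<d_{\min}$. Set $I_{t_0}:=V$, and set $I_{t+h}:=\mathrm{MIS}_{t+h}(I_t)$ for each checkpoint $t\ge t_0$. This is the hierarchy of [BCF+25] with wider spacing.

**Intermediate levels:** For each checkpoint $t\ge t_0$, process $j=t+h-1,\dots,t$ in this order. Let $J_j:=\mathrm{MIS}_j(I_t)$. Form a bipartite graph on copies of $J_j$ and $I_{j+1}$ by joining points at distance at most $r_j$. Let $(X_j,Y_j)$ be the output of `Exchange` on this graph with parameter $\lambda_j$, and set
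$$I_j:=(I_{j+1}\setminus Y_j)\cup X_j.$$

By induction, $I_j$ is an $r_j$-separated subset of $I_t$. The two copies of a point of $J_j\cap I_{j+1}$ form a component of the graph, so that point is not in $X_j$. Hence
$$m_j:=|I_j|-|I_{j+1}|=|X_j|-|Y_j|\ge3|Y_j|.$$
At $j=t$ we have $J_t=I_t$, $X_t=I_t\setminus I_{t+1}$ and $Y_t=\emptyset$, so the two definitions of $I_t$ agree.

**Interpolation:** Fix a lexicographic order of the points. For $0\le m\le m_j$, define $P_j(m)$ as follows.

1. Let $R$ be the first $\min(m,|Y_j|)$ points of $Y_j$.
2. Each point of $R$, in order, makes four *picks*. A pick marks the first unmarked point of $X_j$ within distance $r_j$ of the picking point, if there is one.
3. List the marked points of $X_j$ in order, followed by the unmarked points in order. Let $Z$ be the first $m+|R|$ points of this list.
4. Set $P_j(m):=(I_{j+1}\setminus Y_j)\cup R\cup(X_j\setminus Z)$.

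We have $|P_j(m)|=|I_j|-m$, $P_j(0)=I_j$ and $P_j(m_j)=I_{j+1}$. Concatenating over the levels gives a sequence with one set of each size $|V|,|V|-1,\dots,1$.

**Output:** If $|V|\le k$, the output is $V$. Otherwise it is the set of size $k$ in this sequence. That is, $S=P_{j^\star}(|I_{j^\star}|-k)$, where $|I_{j^\star+1}|\le k<|I_{j^\star}|$.

### 3.3 Analysis of Our Algorithm

**Approximation ratio:** We begin by bounding the cost of every set in the sequence.

**Lemma 3.4.** *If $t$ is the largest checkpoint with $t\le j$, then $\mathrm{cl}(P_j(m),V)\le2r_{j+1}+r_t/(1-\epsilon)$.*

*Proof.* Since $(1+\epsilon)^{-h}\le\epsilon$, we have $\mathrm{cl}(I_t,V)\le r_t+r_{t-h}+\dots\le r_t/(1-\epsilon)$. It remains to show that every point of $I_t$ is within $2r_{j+1}$ of $P_j(m)$.

Suppose $m\le|Y_j|$. By Lemma 3.2(a) and Hall's theorem, the $4m$ picks can be matched to distinct neighbors in $X_j$. Step 2 builds a maximal matching, so it marks at least $2m=|Z|$ points. Every point of $Z$ is therefore marked, and so is within $r_j$ of $R$. Together with Lemma 3.2(b), this puts all of $J_j$ within $r_j$ of $P_j(m)$. So all of $I_t$ is within $2r_j$ of $P_j(m)$.

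If $m>|Y_j|$, then $P_j(m)\supseteq I_{j+1}$. When $j+1<t+h$, apply the first case to $P_{j+1}(0)=I_{j+1}$. When $j+1=t+h$, use $I_{j+1}=\mathrm{MIS}_{j+1}(I_t)$. ∎

Assume $|V|>k$, and write $\mathrm{OPT}=\mathrm{OPT}_k(V)$. Since $|I_{j^\star}|>k$, two of its points share an optimal center, so $r_{j^\star}<2\,\mathrm{OPT}$. Lemma 3.4 at level $j^\star$ gives
$$\frac{\mathrm{cl}(S,V)}{\mathrm{OPT}}\le4(1+\epsilon)+\frac2{1-\epsilon}\cdot\frac{r_t}{r_{j^\star}}\le6+O(\epsilon).\tag{2}$$
It also gives $\mathrm{OPT}\le\mathrm{cl}(S,V)\le5r_{j^\star}$. So $j^\star$ always lies in
$$\mathcal W(V):=\{j:\mathrm{OPT}/5\le r_j<2\,\mathrm{OPT}\}.$$
This is an interval of $O(1/\epsilon)$ levels that does not depend on the randomness.

With probability $1-O(\epsilon^{-2}/h)=1-O(\epsilon)$, no checkpoint lies in $\mathcal W(V)$ or in the $\lceil\epsilon^{-2}\rceil$ levels below it. Then $r_t/r_{j^\star}\le\epsilon$, and the ratio in (2) is at most $4+O(\epsilon)$.

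**Recourse:** We first show that interpolation is stable. Steps 1–4 make sense for arbitrary sets $I_{j+1},X_j,Y_j$ and any integer $m\ge0$, if we take $Z$ to be the whole list when the list is too short.

**Lemma 3.5.** *Changing one of these three sets by one point, or changing $m$ by one, changes $P_j(m)$ by $O(1)$ points.*

*Proof.* The set $R$ changes by at most two points, so $O(1)$ picks are added or removed.

Suppose two runs of Step 2 have unmarked sets $U$ and $U\cup\{e\}$, and make the same pick. If the second run does not mark $e$, the runs act identically. If it does, it is left with $U$, while the first run is left with $U$ minus at most one point. In both cases the unmarked sets still differ by at most one point.

So adding one pick, or one point of $X_j$, changes the final unmarked set by at most one point. The list in Step 3 thus changes by $O(1)$ insertions and deletions. The length of the prefix $Z$ also changes by $O(1)$, and the lemma follows. ∎

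Let $V'$ be $V$ with one point removed. Run the algorithm on both sets with the same randomness, using primes for $V'$. This covers insertions as well as deletions. We may assume $|V|>k$, since otherwise the recourse is $1$. Condition on the checkpoints, and for $j\ge t_0$ define
$$\delta_j:=|I_{j+1}\oplus I'_{j+1}|+|X_j\oplus X_j'|+|Y_j\oplus Y_j'|.$$

**Lemma 3.6.** *For every $j\ge t_0$, we have $\mathbb E[\delta_j]\le2^{O(h)}$.*

*Proof.* The levels use independent orders. By Lemma 3.1 and induction, $\mathbb E|I_t\oplus I_t'|\le1$ at every checkpoint, and $\mathbb E|J_j\oplus J_j'|\le1$ at every level.

The parameter $\lambda_j$ is independent of the two bipartite graphs at level $j$. Applying Lemma 3.3 one vertex at a time gives
$$\mathbb E|I_j\oplus I_j'|\le\mathbb E[\delta_j]\le O\big(1+\mathbb E|I_{j+1}\oplus I'_{j+1}|\big).$$
We iterate this bound at most $h$ times, starting from the next checkpoint above $j$. ∎

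**Lemma 3.7.** *We have $|S\oplus S'|=O(\delta_{j^\star})$.*

*Proof.* Write $j=j^\star$ and $S=P_j(m)$. Let $Q:=P_j'(\min(m,m_j'))$. Since $m\le m_j$ and $|m_j-m_j'|\le\delta_j$, Lemma 3.5 gives $|S\oplus Q|=O(\delta_j)$. In particular, $|Q|=k\pm O(\delta_j)$.

Both $Q$ and $S'$ belong to the sequence built for $V'$, and $|S'|=k$. Consecutive sets in that sequence differ by $O(1)$ points, again by Lemma 3.5. So $|Q\oplus S'|=O(\delta_j)$. ∎

The level $j^\star$ is random, but it always lies in $\mathcal W(V)$. Therefore
$$\mathbb E|S\oplus S'|\le\sum_{j\in\mathcal W(V),\,j\ge t_0}O(\mathbb E[\delta_j])\le2^{O(1/\epsilon^3)}.$$

**Update time:** Only $O(h+\epsilon^{-1}\log\Delta)$ levels are needed. After each update we recompute every level, using a greedy MIS and a minimum cut. This takes polynomially many distance queries and arithmetic operations, which completes the proof of Theorem 1.3. ∎

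## Conclusions and Future Work

With history independence and constant recourse, the ratio $8$ of [BCF+25] can be lowered to $4+\epsilon$ with probability $1-\epsilon$, but not below $\sqrt6$. The exact threshold remains open. We also do not know whether Theorem 1.3 can be achieved in $\tilde O(k)$ update time, or whether a history-independent algorithm can reach ratio $2+\epsilon$ with $\mathrm{polylog}(n)$ recourse.

## A Ratio $2+\epsilon$ Using History

The following is a simple local-search form of the farthest-point argument of [Gon85]. We include it only to justify Remark 1.4, and claim no novelty for it.

**Lemma A.1.** *For $\epsilon\in(0,1]$, a deterministic algorithm maintains a $2(1+\epsilon)$-approximation with $O(1+\epsilon^{-1}\log\Delta)$ amortized recourse.*

*Proof.* Keep $S$ as a list of $\min(k,|V|)$ distinct points. After an update, remove the deleted point if it is in the list, and append any non-center if the list is too short. For $w\in S$, let $\rho(w)$ be its distance to the earlier points of the list, with $\rho=d_{\max}$ for the first point. While some $x\in V$ has $d(x,S)>(1+\epsilon)\min_w\rho(w)$, remove a minimizer $w$ and append $x$.

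Consider the nonnegative potential $\sum_{w\in S}\log_{1+\epsilon}(d_{\max}/\rho(w))$. Removing a point never decreases $\rho$ for the others, so each swap lowers the potential by at least $1$. Outside the loop, an update raises it by at most $\log_{1+\epsilon}\Delta$. This bounds the recourse.

When the loop ends and $|V|>k$, the set $S$ and a point farthest from it form $k+1$ points with pairwise distances at least $\mathrm{cl}(S,V)/(1+\epsilon)$. Two of them share an optimal center, so $\mathrm{cl}(S,V)\le2(1+\epsilon)\,\mathrm{OPT}_k(V)$. ∎
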